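# SHARP 1-BIT COMPRESSIVE SENSING BOUNDS FOR DISCRETE SIGNALS UNDER ARBITRARY GAUSSIAN CORRELATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to within a factor $1+o(1)$, how many 1-bit measurements are needed to recover a discrete signal exactly when the sensing rows are independent Gaussian vectors with an arbitrary covariance. The covariance and the discrete prior are known, the signs are noiseless or flipped with a fixed probability, and computation is unrestricted. No sparsity or eigenvalue condition is imposed. Up to this factor, $T$ signs suffice if and only if the whitened signal can be list decoded in white Gaussian noise, at all signal-to-noise ratios simultaneously, with list sizes below an explicit curve. The curve depends on neither the covariance nor the prior. For symmetric models whose candidates are not too close, the criterion becomes a maximal ratio of an entropy to a conditional mutual information. We evaluate the threshold for binary signals with equicorrelated, nearly duplicated and well-conditioned columns. For noiseless signs, sparsity $K=o(N)$ and common correlation $\rho\ge0$, the counting bound $\log_2\binom NK$ is attained exactly when $K\rho\to0$.

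***Index Terms***— 1-bit compressive sensing, correlated sensing matrices, exact recovery, list decoding, information theory

## 1. INTRODUCTION

The columns of a sensing matrix are often dictated by the application. Neighboring sensors, linked genes and features driven by a common factor all produce correlated columns. Correlation brings candidate signals closer together, which matters most when the measurements are coarsely quantized. This paper asks for its exact cost in 1-bit compressive sensing (CS) [2].

Aksoylar, Atia and Saligrama [1] posed support recovery with exchangeable covariates as a channel coding problem. Their sufficient condition compares the logarithm of the number of wrong supports with a conditional mutual information, from which a penalty for dependence is subtracted. For 1-bit CS with $K$ unit coefficients among $N$, they deduce that order $K\log N$ measurements suffice if the common correlation is $O(K^{-3/2})$. Their framework was developed further in [3, 4].

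We give a necessary and sufficient condition, with the sharp constant, for every Gaussian covariance and every discrete prior. The mutual information in the condition turns out to be the one for *independent* columns, with no penalty. Dependence enters through the count of wrong candidates, and the correct count is a list size in white Gaussian noise.

The order of the sample complexity of 1-bit CS has been studied extensively [5, 6, 7]. For independent columns, sharp constants are known in several regimes [8]. In particular, Niles-Weed and Zadik [9] locate the noiseless threshold for approximate recovery at $K\log_2(N/K)$ when $K=o(N)$. For product priors in proportional dimension, predictions from statistical physics [10] were proved by Barbier et al. [11]. Reeves [12] proposed expressing such formulas through Gaussian denoising for general priors, and this is proved for rotationally invariant matrix priors in [13]. For arbitrary finite classes, Haussler et al. [14] give sufficient conditions through a union bound over shells around the truth.

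The formulas in [11, 12, 13] describe the information in $T$ measurements up to an error $o(T)$. That precision is not enough here. Candidates at angle $r$ differ in only about $Tr$ signs, and any $r$ between $1/T$ and $1$ can be the bottleneck. With a fixed positive common correlation and growing $K$, even the entire entropy of the support is $o(T)$ at the threshold. Our proof rests on a formula whose error is $o(Tr)$, uniformly in $r$, the dimension and the prior, and whose failure probabilities can be summed over all scales. We borrow adaptive interpolation from [15, 11] and the shell decomposition from [14].

Section 2 describes the models. Section 3 states the conditions for recovery, Section 4 evaluates them, and Section 5 concludes. All proofs are in the supplementary notes that follow the references.

## 2. PROBLEM SETUP

Information is measured in nats. We write $h$ for the binary entropy, $\Phi$ for the standard normal distribution function and $Z$ for a standard normal variable or vector.

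**Table 1.** Main notation

| Symbol | Meaning |
|---|---|
| $\theta,\ \pi$ | whitened signal and its law |
| $P_e(T)$ | least error probability from $T$ signs |
| $\Psi(m)$ | information in one sign about a residual of energy $m$ |
| $\Lambda_T(s)$ | logarithm of the list size allowed at signal-to-noise ratio $s$ |
| $P_L(T)$ | least failure probability with these list sizes |

The rows $X^{(1)},\dots,X^{(T)}$ are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^N$. The signal $\beta$ is drawn independently from a prior with finite or countable support. Both $\Sigma$ and the prior are known. We observe the rows and
$$Y^{(t)}=Q(X^{(t)}\cdot\beta)\oplus W^{(t)},\tag{1}$$
where $Q(z)=\mathbb 1\{z\ge0\}$ and the $W^{(t)}$ are i.i.d. Bernoulli$(p)$. The flip probability $p\in[0,\frac12)$ is fixed. The 1-bit model analyzed in [1] has $p=0$ and $\beta=\mathbf 1_S$, the indicator of the support $S$.

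The law of the data depends on $\beta$ only through the unit vector
$$\theta=\Sigma^{1/2}\beta/\|\Sigma^{1/2}\beta\|.$$
We assume that $\beta\mapsto\theta$ is defined and one-to-one on the support of the prior. Let $\pi$ be the law of $\theta$, and let $P_e(T)$ be the least probability of failing to recover $\theta$ exactly. Limits are taken along arbitrary sequences of problems with $T\to\infty$, and sample sizes are rounded when necessary. We call $T^\star$ a *sharp threshold* if $P_e((1+\epsilon)T^\star)\to0$ and $P_e((1-\epsilon)T^\star)\to1$ for every $\epsilon\in(0,1)$.

Put $g(x)=h(p+(1-2p)x)-h(p)$, $\Psi(0)=0$, and
$$\Psi(m)=E\,g\Big(\Phi\big(Z\sqrt{(1-m)/m}\big)\Big),\qquad 0<m\le1.\tag{2}$$
For independent columns and $\beta=\mathbf 1_S$ with $|S|=K$, $\Psi(i/K)$ is the information $I(X_{\mathcal S^1};Y|X_{\mathcal S^2})$ used in [1], where $S$ is split into parts of sizes $i$ and $K-i$. We have $\Psi(1)=\ln2-h(p)$ and
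$$\Psi(m)\sim c_p\sqrt m\quad(m\to0),\qquad c_p=\frac1{\sqrt{2\pi}}\int_{\mathbb R} g(\Phi(x))\,dx.\tag{3}$$
Define the *budget*
$$\Lambda_T(s)=\max_{0\le m\le1}\Big[T\Psi(m)-\frac{sm}2\Big],\qquad s\ge0.\tag{4}$$

The reference model has no sensing matrix and no quantizer. It consists of the path
$$G_s=s\theta+B_s,$$
where $B$ is a standard Brownian motion in $\mathbb R^N$. Observing it until time $s$ is equivalent to observing $\sqrt s\,\theta+Z$. A *list scheme* chooses, for each $s$, a set $L_s$ of candidates as a measurable function of the path until time $s$. Let $P_L(T)$ be the infimum of
$$P(\theta\notin L_s\text{ for some }s\ge0)$$
over schemes with $|L_s|\le e^{\Lambda_T(s)}$ for all $s$.

## 3. CONDITIONS FOR RECOVERY

### 3.1. Necessity and sufficiency – Arbitrary covariance and discrete prior

We call the signal *isolated* if, for every fixed $a>0$,
$$\omega_a:=\frac{\pi(\{\theta':0<\|\theta'-\theta\|\le a/T\})}{\pi(\theta)}\to0\quad\text{in probability}.$$
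This holds, for example, if the minimum distance between candidates is much larger than $1/T$.

**Theorem 3.1** *Consider model (1) with any sequence of covariances and discrete priors, and fix $\epsilon>0$.*

*(i) If the signal is isolated, then*
$$P_e((1+\epsilon)T)\le P_L(T)+o(1),\qquad P_L((1+\epsilon)T)\le P_e(T)+o(1).$$

*(ii) If $P_e(T)\to0$ or $P_L(T)\to0$, then the signal is isolated.*

*Hence, without assuming isolation, $P_L(T)\to0$ implies $P_e((1+\epsilon)T)\to0$, and $P_e(T)\to0$ implies $P_L((1+\epsilon)T)\to0$.*

The budget can be read as follows. About a residual of energy $m$ spread over many directions, the signs supply $T\Psi(m)$ nats and the Gaussian observation supplies $sm/2$. The largest difference is the uncertainty that the Gaussian observer may retain.

At $s=0$ the criterion is the counting bound. For $s\gg T$ the budget is asymptotic to $c_p^2T^2/(2s)$, and the criterion concerns candidates at angle about $T/s$. Once $s$ exceeds a constant times $T^2$, the list must be a single point.

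### 3.2. A mutual information formula – Symmetric models

We call the model *symmetric* if $\pi$ is uniform on a finite set of at least two points on which a group of orthogonal maps acts transitively. Exchangeable Gaussian columns with a uniformly random support are an example. Let $d$ be the minimum distance in this set, and put
$$H(s)=H(\theta|G_s),\qquad R(m)=\inf_{s\ge0}\Big[H(s)+\frac{sm}2\Big].$$

**Theorem 3.2** *For a sequence of symmetric models, let*
$$T^\star=\sup_{0<m\le1}\frac{R(m)}{\Psi(m)}.\tag{5}$$
*Equivalently, $T^\star$ is the least real $T$ with $H(s)\le\Lambda_T(s)$ for all $s$. If $T^\star d\to\infty$, then $T^\star$ is a sharp threshold. If $T^\star d=O(1)$, then $P_e(T)\to0$ if and only if $Td\to\infty$.*

Formula (5) has the shape of the bounds in [1]. The fraction of support errors becomes a residual energy $m$, and the logarithm of the number of competitors becomes $R(m)$.

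## 4. APPLICATIONS TO CS MODELS

Throughout this section $\beta=\mathbf 1_S$ with $|S|=K\ge1$, the columns have unit variance, and $N\to\infty$.

### 4.1. Equicorrelated columns

Let $S$ be uniform, and let every two columns have correlation $\rho\in[0,1)$, which may vary with $N$. Put
$$m_0=\frac{1-\rho}{1+(K-1)\rho}.$$
For $b\sim\text{Bernoulli}(\alpha)$, let $H_\alpha(x)=H(b\,|\sqrt x\,b+Z)$ and $R_\alpha(y)=\inf_{x\ge0}[H_\alpha(x)+\alpha xy/2]$.

**Theorem 4.1** *(i) If $K=o(N)$, then $\ln\binom NK/\Psi(m_0)$ is a sharp threshold.*

*(ii) If $\alpha=K/N$ stays bounded away from $0$ and $1$, then $N\sup_{0<y\le1}R_\alpha(y)/\Psi(m_0y)$ is a sharp threshold.*

Since $1/m_0=1+K\rho/(1-\rho)$, correlation has no first-order cost in case (i) precisely when $K\rho\to0$. The critical scale is therefore $1/K$, compared with the sufficient scale $K^{-3/2}$ in [1]. If $m_0\to0$, the threshold in (i) is asymptotic to
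$$\frac1{c_p}\sqrt{\frac{K\rho}{1-\rho}}\;\ln\binom NK.$$

### 4.2. Nearly duplicated columns

Let the columns form $M$ independent clusters of fixed size $B\ge2$, with correlation $\rho<1$ inside each cluster. Let $S$ be uniform among the $K$-sets with at most one column per cluster. Write $H^{(B)}(x)=H(e\,|\sqrt x\,e+Z)$, where $e$ is a uniform standard basis vector of $\mathbb R^B$.

**Theorem 4.2** *If $K\to\infty$, $K=o(M)$ and $\rho\to1$, then a sharp threshold is*
$$\max\left\{\frac{K\ln(M/K)}{\ln2-h(p)},\ \ \frac{K}{c_p\sqrt{1-\rho}}\,\sup_{x>0}\sqrt{2xH^{(B)}(x)}\right\}.$$

The first term pays for finding the clusters and the second for choosing within them. They arise at different angular scales, so the same measurements serve both purposes.

### 4.3. Well-conditioned columns

The last application requires no symmetry.

**Theorem 4.3** *If $S$ is uniform, $K=o(N)$, and the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$, then $\ln\binom NK/(\ln2-h(p))$ is a sharp threshold.*

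For instance, with $\Sigma_{ij}=\rho^{|i-j|}$ and any fixed $|\rho|<1$, $(1+o(1))\log_2\binom NK$ noiseless signs recover the support exactly.

## 5. CONCLUSIONS

For Gaussian sensing rows and discrete signals, exact recovery from signs is equivalent, up to a factor $1+o(1)$ in the number of measurements, to a list decoding problem in white noise. This gives the cost of correlation for every covariance, and an explicit answer for the equicorrelated model of [1].

The results concern optimal decoding and make no claim about running time. Continuous coefficient priors and noise added before quantization are not covered.

## SUPPLEMENTARY NOTES

Unless stated otherwise, the constants $c,C>0$ depend only on $p$ and on their subscripts, and may change from line to line. After whitening, the rows are standard normal and $Y=Q(\theta\cdot X)\oplus W$. If $\Sigma$ is singular, we fill its kernel with independent normal coordinates, which carry no information.

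### A. Preliminaries

**The functions $\Psi$ and $\Lambda$.** By (2), $\Psi$ is continuous and is positive on $(0,1]$. A change of variables and dominated convergence give (3). For $\theta=\mathbf 1/\sqrt K$ in $\mathbb R^K$,
$$\Psi(i/K)-\Psi((i-1)/K)=I(X_i;Y,X_{i+1},\dots,X_K),$$
which is nonnegative and nonincreasing in $i$. Thus $\Psi$ is nondecreasing and concave, and $c\sqrt m\le\Psi(m)\le C\sqrt m$.

It follows that $\Lambda_T$ is convex and nonincreasing, with
$$\frac{cT^2}{T+s}\le\Lambda_T(s)\le\frac{CT^2}{T+s},\qquad \Lambda_{\lambda T}(\lambda s)=\lambda\Lambda_T(s).\tag{6}$$
In particular $\Lambda_{\lambda T}\ge\lambda\Lambda_T$ for $\lambda\ge1$. By (3), $\Lambda_T(s)\sim c_p^2T^2/(2s)$ when $s/T\to\infty$.

**Lists.** For data $D$, let $J(D)=-\ln P(\theta|D)$ be the surprisal of the true signal. We use four elementary facts.

**(L1)** If a list $L$ is determined by $D$ and $|L|\le M$, then $P(\theta\in L,\ J(D)>\ln M+x)\le e^{-x}$. To see this, sum the posterior masses in question.

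**(L2)** At most $e^x$ candidates have posterior mass at least $e^{-x}$.

**(L3)** Let $|L|\le M$, and let $v\in L$ maximize the likelihood of a fresh increment of $G$ of length $s$. The union bound gives $P(\theta\in L,\ \|v-\theta\|>\lambda)\le Me^{-s\lambda^2/8}$.

**(L4)** Call $0$ and $\epsilon\Psi(1)T(1+\epsilon)^i$, $i\ge0$, the *update times*. Suppose the list formed at an update time $t$ has logarithmic size at most $(1+\epsilon)\Lambda_T(t/(1+\epsilon))$. Then keeping it until the next update time respects the budget $\Lambda_{(1+\epsilon)^2T}$. For $t>0$ this follows from (6). For $t=0$, take $m=1$ in (4).

### B. A single scale

In this section $\theta$ has a discrete prior $\mu$ on the unit sphere, whose support has diameter at most $r\in(0,2]$. Put
$$n=Tr,\qquad \tau=T/r,\qquad\text{so that }\tau r^2=n.$$
Let $D_{k,s}$ consist of $k$ measurements and the path $G$ until time $s$. Write $J(k,s)=J(D_{k,s})$.

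**Proposition B.1** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following hold for all $N,T,r,\mu$.*

*(a) For each $s\le\tau/\epsilon$, with probability at least $1-C_\epsilon/\sqrt n$,*
$$J(0,s)\le J(T,0)+\Lambda_T(s)+\epsilon n.$$

*(b) There is a set $\mathcal G$ of at most $C_\epsilon$ times, depending only on $(\epsilon,T,r)$, such that with probability at least $1-C_\epsilon/\sqrt n$,*
$$J(T,0)\le\max_{s\in\mathcal G}\,[J(0,s)-\Lambda_T(s)]+\epsilon n.$$

We first treat one measurement. The next lemma is a conditional central limit theorem, in the spirit of [16], with an error proportional to $r$.

**Lemma B.2** *Let $\mu$ have mean $\bar\theta$ and covariance $\Gamma$. Put $U=\|\theta-\bar\theta\|^2$ and $\kappa=\|\Gamma\|_F+E|U-\operatorname{tr}\Gamma|$. The information density $\iota=\ln[P(Y|X,\theta)/P(Y|X)]$ satisfies*
$$E\iota\le Cr,\qquad E\iota^2\le Cr,\qquad |E\iota-\Psi(\operatorname{tr}\Gamma)|\le Cr(\kappa/r^2)^{1/16}.$$

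*Proof.* Let $q=\|\bar\theta\|^2$ and $m=\operatorname{tr}\Gamma=1-q$. We may assume $m>0$. Define
$$f(X)=\mu(\theta\cdot X\ge0),\qquad \bar f(X)=P(\bar\theta\cdot X+\sqrt m\,Z\ge0\mid X).$$
Then $E\iota=Eg(f)$ and $\Psi(m)=Eg(\bar f)$.

Two jointly Gaussian standard variables with correlation $x$ have different signs with probability $\psi(x)=\arccos(x)/\arccos(-1)$. Expanding the square gives, for an independent copy $\theta'$ of $\theta$,
$$E(f-\bar f)^2=E\psi(\theta\cdot\bar\theta)-\tfrac12E\psi(\theta\cdot\theta')-\tfrac12\psi(q).$$
Now $\theta\cdot\bar\theta-q=(m-U)/2$, and
$$\theta\cdot\theta'-q=(\theta-\bar\theta)\cdot(\theta'-\bar\theta)+(\theta\cdot\bar\theta-q)+(\theta'\cdot\bar\theta-q).$$
Both differences therefore have $L^1$ norm at most $\kappa$. Since $\psi$ is $\frac12$-Hölder, $E(f-\bar f)^2\le C\sqrt\kappa$.

Suppose $r\le1$. Fix $v$ in the support and put $z=v\cdot X$. Each $\theta\cdot X$, and also $\bar\theta\cdot X+\sqrt mZ$, is standard normal and has correlation at least $1-r^2/2$ with $z$. Given $z$, each has sign different from $z$ with probability at most $e^{-z^2/(8r^2)}$. Hence
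$$E\sqrt{f(1-f)}\le Cr,\qquad e(z):=E[(f-\bar f)^2|z]\le2e^{-z^2/(8r^2)}.$$
The function $g$ is $\frac12$-Hölder, so Hölder's inequality gives
$$E|g(f)-g(\bar f)|\le CE\,e(z)^{1/4}\le C\big(Ee(z)\big)^{1/8}\big(Ee^{-z^2/(56r^2)}\big)^{7/8}\le C\kappa^{1/16}r^{7/8}.$$
For $r>1$, the bounds on $E\sqrt{f(1-f)}$ and $E|g(f)-g(\bar f)|$ follow from $f(1-f)\le1$ and $|f-\bar f|\le1$.

Finally, $g(f)$ and $E[\iota^2|X]$ are at most $C\sqrt{f(1-f)}$. For $p=0$ the latter equals $f\ln^2f+(1-f)\ln^2(1-f)$. For $p>0$, use $|\iota|\le C|Q(\theta\cdot X)-f|$. ∎

Next we introduce the information density of $D_{k,s}$ and its means:
$$\ell(k,s)=-\ln\mu(\theta)-J(k,s),\qquad \ell_\theta(k,s)=E[\ell(k,s)|\theta],\qquad F(k,s)=E\ell(k,s).$$
The quantity $\ell_\theta$ is the relative entropy of the law of $D_{k,s}$ given $\theta$ from its marginal law. It is therefore nonnegative and nondecreasing in both arguments.

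Let $\bar\theta_{k,s}$ be the posterior mean, and put $m(k,s)=E\|\theta-\bar\theta_{k,s}\|^2\le\min(1,r^2)$. Girsanov's formula gives
$$E[\ell(k,s+x)-\ell(k,s)\mid\theta,D_{k,s}]=\frac12\int_s^{s+x}E\big[\|\theta-\bar\theta_{k,u}\|^2\mid\theta,D_{k,s}\big]\,du.\tag{7}$$
In particular $\partial_sF=m/2$, the I-MMSE identity [17].

Every posterior has diameter at most $r$. So Lemma B.2 gives $0\le F(k+1,s)-F(k,s)\le Cr$, and also
$$E(\ell(k,s)-\ell_\theta(k,s))^2\le Ckr+sr^2.\tag{8}$$
To obtain (8), apply the Efron–Stein inequality given $\theta$. Deleting a measurement changes $\ell$ by the variable $\iota$ for the posterior given the remaining data. As a function of $B_s/\sqrt s$, $\ell$ is $r\sqrt s$-Lipschitz, so the Gaussian Poincaré inequality bounds the last term.

Call $\mu$ *$(A,\gamma)$-regular* if $E|\ell(k,s)-F(k,s)|\le\gamma n$ for all $k\le T$ and $s\le(A+2)\tau$.

**Lemma B.3** *For each $\epsilon>0$ there are $A\ge1/\epsilon$, $\gamma>0$ and $n_0$ such that every $(A,\gamma)$-regular prior with $n\ge n_0$ satisfies*
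$$\Big|F(T,0)-\min_{s\le A\tau}[F(0,s)+\Lambda_T(s)]\Big|\le\epsilon n.$$

*Proof.* We use constants $0<\gamma\le w\le\delta\le1$, to be chosen at the end. Take $n$ large enough that $wn\ge1$ and $wT\ge A$, which is possible because $T\ge n/2$.

*Step 1: one increment.* Fix $k<T$ and $s\le(A+1)\tau$. Write $m=m(k,s)$ and
$$\Delta=\Delta(k,s)=[m(k,s)-m(k,s+w\tau)]/r^2.$$
Let $\Gamma$ and $U$ refer to the posterior given $D_{k,s}$.

With a further observation of length $x=w\tau\ge r^{-2}$, the best linear estimator lowers the squared error by $\operatorname{tr}[x\Gamma^2(I+x\Gamma)^{-1}]\ge\|\Gamma\|_F^2/(2r^2)$. Thus $E\|\Gamma\|_F^2\le2r^4\Delta$.

Let $V$ be $2/x$ times the left side of (7). Regularity gives $E|V-EV|\le4\gamma r^2/w$. For $s\le u\le s+x$ we have $E\|\bar\theta_{k,u}-\bar\theta_{k,s}\|^2\le r^2\Delta$, so (7) gives $E|V-U|\le2r^2\sqrt\Delta$. Consequently
$$E|\operatorname{tr}\Gamma-m|\le E|U-m|\le4r^2(\gamma/w+\sqrt\Delta).$$
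Apply Lemma B.2 to the posterior. Jensen's inequality and the bound $|\Psi(a)-\Psi(b)|\le\Psi(|a-b|)\le C\sqrt{|a-b|}$ yield
$$|F(k+1,s)-F(k,s)-\Psi(m)|\le Cr(\gamma/w+\sqrt\Delta)^{1/16}.\tag{9}$$

*Step 2: interpolation.* Let $\nu:[0,1]\to[0,A/r]$ be nonincreasing. Take $s_T$ uniform on $[0,\delta\tau]$, and for $k=T-1,\dots,0$ set
$$m_k=m(k,s_{k+1}),\qquad s_k=s_{k+1}+\nu(m_k).$$
The function $s\mapsto\nu(m(k,s))$ is nondecreasing. Hence $s_T\mapsto s_k$ does not decrease distances, and $s_k$ has density at most $1/(\delta\tau)$. Since $\int_0^\infty\Delta(k,s)\,ds\le w\tau$, we get $E\Delta(k,s_{k+1})\le w/\delta$.

As $\nu\le w\tau$, the I-MMSE identity gives
$$|F(k,s_k)-F(k,s_{k+1})-\nu(m_k)m_k/2|\le Ar\Delta(k,s_{k+1}).$$
Combine this with (9), and sum $F(k+1,s_{k+1})-F(k,s_k)$ over $k$. Removing the offset $s_T$ from the two endpoints costs at most $\delta n$. With $\bar s=\sum_k\nu(m_k)\le A\tau$, we obtain
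$$\Big|F(T,0)-E\Big[F(0,\bar s)+\sum_k\Big(\Psi(m_k)-\frac{\nu(m_k)m_k}2\Big)\Big]\Big|\le\xi n,\tag{10}$$
where
$$\xi=\delta+Aw/\delta+C\big(\gamma/w+\sqrt{w/\delta}\big)^{1/16}.$$

*Step 3: two choices of $\nu$.* For $s\le A\tau$, the constant choice $\nu=s/T$ gives
$$F(T,0)\le F(0,s)+\Lambda_T(s)+\xi n.$$
For the lower bound take $\nu(m)=\min\{2\Psi'(m),A/r\}$, with left derivatives and $\Psi'(0)=\infty$. Where $\nu(m)=2\Psi'(m)$, concavity gives $\Psi(m)-\nu(m)m/2=\Lambda_1(\nu(m))$. Elsewhere the left side is nonnegative, while $\Lambda_1(A/r)\le Cr/A$ by (6). By convexity, $\sum_k\Lambda_1(\nu(m_k))\ge\Lambda_T(\bar s)$. So (10) gives
$$F(T,0)\ge\min_{s\le A\tau}[F(0,s)+\Lambda_T(s)]-(\xi+C/A)n.$$
Choose $A$ large, and then $\delta$, $w$, $\gamma$ small in that order. ∎

**Proof of Proposition B.1.** We split $\mu$ into regular pieces. By enlarging $C_\epsilon$, we may assume that $n$ is large. Take $A,\gamma$ from Lemma B.3 for $\epsilon/2$, and let $\eta>0$ be small in terms of $\gamma$ and $\epsilon$.

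Form the grid of pairs $\zeta=(k,s)$ in which $k\le T$ is a multiple of $\lceil\eta T\rceil$ or equals $T$, and $s\le(A+2)\tau$ is a multiple of $\eta\tau$. Label each $\theta$ by
$$\chi(\theta)=\big(\lfloor\ell_\theta(\zeta)/(\eta n)\rfloor\big)_\zeta.$$
The label has at most $C_\epsilon$ coordinates. Each is a nonnegative integer with mean at most $C_\epsilon$, so $H(\chi)\le C_\epsilon$. Call a class *heavy* if its probability is at least $e^{-\sqrt n}$. By Markov's inequality, the other classes have total probability at most $C_\epsilon/\sqrt n$.

Condition on a heavy class, and use primes for quantities defined from the conditioned prior. At every $(k,s)$,
$$\ell-\ell'=\ln[P(\chi|D_{k,s})/P(\chi)]\le\sqrt n,\qquad E'e^{-(\ell-\ell')}\le1.$$
Hence $E'|\ell-\ell'|\le\sqrt n+1$. At a grid point, $\ell_\theta$ varies by at most $\eta n$ over the class. For large $n$ it follows that
$$|\ell_\theta(\zeta)-F'(\zeta)|\le2\eta n\ \text{ on the class},\qquad E'|\ell'_\theta(\zeta)-F'(\zeta)|\le2\eta n.\tag{11}$$

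Between a grid point and any point of the cell above it, $F'$ increases by at most $C\eta n$. Since $\ell'_\theta$ is monotone, its increase has $L^1$ norm at most $C\eta n$. Together with (8) and (11), this shows that the conditioned prior is $(A,\gamma)$-regular. Lemma B.3 therefore applies to $F'$.

For (a), round $s$ down to the grid, and use (11) and the monotonicity of $\ell_\theta$. For every $\theta$ in a heavy class,
$$\ell_\theta(T,0)\le\ell_\theta(0,s)+\Lambda_T(s)+(\epsilon/2+5\eta)n.$$
For (b), let $\mathcal G$ be the set of grid times, and round the minimizer in Lemma B.3 up. This gives
$$\ell_\theta(T,0)\ge\min_{s\in\mathcal G}[\ell_\theta(0,s)+\Lambda_T(s)]-(\epsilon/2+5\eta)n.$$
By (8) and Chebyshev's inequality, each $\ell$ involved is within $\eta n$ of $\ell_\theta$, outside probability $C_\epsilon/n$. Substituting $J=-\ln\mu(\theta)-\ell$ completes the proof. ∎

### C. Proof of Theorem 3.1

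We place the signs and the path on one probability space, conditionally independent given $\theta$. We may assume $\epsilon<1$. Below, $a$ is a large constant that is sent to infinity after $T$.

**From lists to signs.** Fix a list scheme with budget $\Lambda_T$, and let $\mathcal E$ be the event that it succeeds. Consider the scales $r=2,1,\frac12,\dots$ with $n=Tr\ge a$. The *shell* at scale $r$ is $\{\theta':r/2<\|\theta'-\theta\|\le r\}$. Let $w_k(\theta')$ be the ratio of the posterior masses of $\theta'$ and $\theta$ after $k$ signs, and let $\mathcal Z_r(k)$ be the sum of $w_k$ over the shell.

*Step 1.* We claim that, for fixed $\delta\in(0,1)$,
$$P\big(\mathcal E,\ \mathcal Z_r(T)>e^{3\delta n}\big)\le C_\delta/\sqrt n.\tag{12}$$

Put $u=\delta T/r$. By (6), $\ln|L_{u/2}|\le Cn/\delta$. Apply (L3) to this list and the increment on $[u/2,u]$, with $\lambda=C_1r/\delta$ and $C_1$ large. We obtain a center $v$ such that $\|v-\theta\|\le\lambda$ on $\mathcal E$, outside probability $e^{-n}$.

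Condition on the path until $u$ and on the indicator of $\{\|\theta-v\|\le\lambda+r\}$. When this indicator is one, the posterior $\mu$ has diameter at most
$$r'=\min\{2,2(\lambda+r)\}\in[r,C_\delta r].$$
Given $\theta$, the signs and the later increments of $G$ keep their laws. So we may apply Proposition B.1(b) to $\mu$, with a tolerance small enough that its error term is at most $\delta n$.

For $s\in\mathcal G$ we have $\ln|L_{u+s}|\le\Lambda_T(s)$. By (L1), $J(0,s)\le\Lambda_T(s)+\delta n$ on $\mathcal E$, outside probability $e^{-\delta n}$. Thus on $\mathcal E$, outside probability $C_\delta/\sqrt n$, we have both $\|v-\theta\|\le\lambda$ and $J(T,0)\le2\delta n$. The shell then lies in the ball on which we conditioned, so
$$\sum_{\theta'\in\text{shell}}w_T(\theta')\exp\Big((\theta'-\theta)\cdot B_u-\frac u2\|\theta'-\theta\|^2\Big)\le e^{2\delta n}.$$

By Jensen's inequality, the left side is at least $\mathcal Z_r(T)\exp(b\cdot B_u-\delta n/2)$. Here $b$ is the $w_T$-weighted mean of $\theta'-\theta$ over the shell. It has norm at most $r$ and, in the unconditioned space, is independent of $B$. Hence $b\cdot B_u\ge-\delta n/2$ outside probability $e^{-\delta n/8}$. This proves (12).

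*Step 2.* Take $T'=\lceil\epsilon T\rceil$ further measurements. Count those with $|\theta\cdot X|\le r$ and $Y\ne Q(\theta\cdot X)$. When the signal is $\theta$, each is counted with probability $p_r=pP(|Z|\le r)\le r$.

When the signal is a point $\theta'$ of the shell, the probability is at least $p_r+cr$. Indeed, the angle between $\theta$ and $\theta'$ lies in $[r/2,2r]$. So with probability at least $cr$, their noiseless signs differ and the projection of $X$ onto a plane containing them has norm at most $\frac12$. On that event $|\theta\cdot X|\le r$.

Threshold the count halfway between the two means. Chernoff's bound gives an event $\mathcal A$ with
$$P_\theta(\mathcal A^c)\le e^{-c\epsilon n},\qquad P_{\theta'}(\mathcal A)\le e^{-c\epsilon n}\quad\text{for all }\theta'\text{ in the shell}.$$
By a change of measure, the expectation of $\mathcal Z_r(T+T')\mathbb 1_{\mathcal A}$, given $\theta$ and the first $T$ measurements, is at most $\mathcal Z_r(T)e^{-c\epsilon n}$. Choose $\delta\le c\epsilon/9$. Then (12) and Markov's inequality give
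$$P\big(\mathcal E,\ \mathcal Z_r(T+T')>e^{-c\epsilon n/3}\big)\le C_\epsilon/\sqrt n.$$

*Step 3.* The values of $n$ form a geometric sequence bounded below by $a$. So the exceptional probabilities sum to at most $C_\epsilon/\sqrt a$, and $\sum e^{-c\epsilon n/3}<\frac12$ for large $a$.

All remaining competitors lie within $a/T$ of $\theta$. The sum of their weights has conditional mean at most $\omega_a$, so it tends to zero in probability by isolation. When the total weight is below one, the maximum a posteriori decoder is correct. Therefore
$$P_e(T+T')\le P(\mathcal E^c)+C_\epsilon/\sqrt a+o(1),$$
which proves the first inequality of (i).

**From signs to lists.** Now let $\mathcal E$ be the event that the optimal decoder is correct from $T$ signs.

*Step 1: a center gives lists.* Let $v$ be determined by the path until a time $u$, and let $\lambda>0$. Put $r=\min\{2,2\lambda\}$ and $n=Tr$, and fix $\eta\in(0,1)$.

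For $s\le T/(\eta r)$, consider the posterior given the path until $u+s$ and the event $\|\theta-v\|\le\lambda$. Let $L(u,s)$ be the set of candidates whose mass under it is at least $\exp(-\Lambda_T(s)-2\eta n)$. This list is a function of the path alone. It satisfies
$$\ln|L(u,s)|\le\Lambda_T(s)+2\eta n,\qquad P\big(\mathcal E,\ \|\theta-v\|\le\lambda,\ \theta\notin L(u,s)\big)\le C_\eta/\sqrt n.\tag{13}$$
The size bound is (L2). For the probability bound, condition on the path until $u$ and on the indicator of the ball. By (L1) with $M=1$, we have $J(T,0)\le\eta n$ on $\mathcal E$, outside probability $e^{-\eta n}$. Then apply Proposition B.1(a).

*Step 2: centers at all scales.* Let $u_j=(2^j-1)T$ and $\lambda_j=C_22^{-j}$, where $C_2\ge2$ is a large constant. Let $j^*$ be the largest $j$ with $T2^{-j}\ge a$. The value $n_j$ associated with $\lambda_j$ lies between $T2^{-j}$ and $2C_2T2^{-j}$.

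Start with any unit vector $v_0$. Given $v_j$, form $L(u_j,2^{j-1}T)$ with $\eta=1/(4C_2)$. By (6) and (13), its logarithmic size is at most $CT2^{-j}$, with $C$ independent of $C_2$. Use the next increment, of length $2^{j-1}T$, to select $v_{j+1}$ from this list. By (L3), the probability that $\theta$ is in the list but $\|v_{j+1}-\theta\|>\lambda_{j+1}$ is at most
$$\exp\big((C-C_2^2/64)T2^{-j}\big)\le\exp(-T2^{-j}).$$
Sum over the first index at which the construction fails. On $\mathcal E$, outside probability $C/\sqrt a$, we get $\|v_j-\theta\|\le\lambda_j$ for all $j\le j^*$.

*Step 3: the scheme.* At an update time $t<u_{j^*}$, let $j$ be the largest index with $u_j\le\epsilon t/(1+\epsilon)$. Then $2^jT$ is comparable to $T+t$, with constants depending on $\epsilon$. Hence $n_j\le C_\epsilon\Lambda_T(t)$.

For $\eta$ small in terms of $\epsilon$, (13) applies to $L(u_j,t-u_j)$ and bounds its logarithmic size by $(1+\epsilon)\Lambda_T(t/(1+\epsilon))$. We use this list until the next update. Each $j$ is used at most $C_\epsilon$ times, so the failure probabilities in (13) sum to at most $C_\epsilon/\sqrt a$.

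From time $u_{j^*}$ on, we output a single candidate of largest prior mass within $\lambda_{j^*}$ of $v_{j^*}$. If this ball contains $\theta$, all its points lie within $4C_2a/T$ of $\theta$. By isolation, the output is then $\theta$, outside probability $o(1)$. A single point always respects the budget. By (L4),
$$P_L((1+\epsilon)^2T)\le P_e(T)+C_\epsilon/\sqrt a+o(1).$$
Since $\epsilon$ and $a$ are arbitrary, (i) follows.

**Part (ii).** If $\theta$ can be recovered from data $D$ with vanishing error, then the posterior odds against $\theta$ tend to zero in probability. Indeed, $E[1-P(\theta|D)]$ is at most twice the optimal error. Fix $a$.

Suppose $P_e(T)\to0$. A candidate within $a/T$ of $\theta$ has the same $T$ noiseless signs, and hence the same likelihood, with probability at least $(1-a/(2T))^T\ge e^{-a}$ for $T\ge a$. Given $\theta$, the prior-weighted fraction of such candidates for which this happens is at least $e^{-a}/2$ with probability at least $e^{-a}/2$. In that case the odds are at least $\omega_ae^{-a}/2$. Thus $\omega_a\to0$ in probability.

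Suppose $P_L(T)\to0$. By (6), $\Lambda_T(s)<\ln2$ for $s=CT^2$, so $\theta$ can be recovered from $G_s$. By Jensen's inequality, as in the proof of (12), the odds are at least $\omega_a\exp(b\cdot B_s-Ca^2/2)$, where $b$ depends only on $\theta$. Given $\theta$, we have $b\cdot B_s\ge0$ with probability at least $\frac12$. Again $\omega_a\to0$ in probability. ∎

### D. Proof of Theorem 3.2

Write $m(s)=E\|\theta-E[\theta|G_s]\|^2\in(0,1]$. The function $H$ is convex, with $H'=-m/2$.

If $H\le\Lambda_T$, then concavity of $\Psi$ gives $R(m)\le\inf_s[\Lambda_T(s)+sm/2]=T\Psi(m)$. Conversely, if $R\le T\Psi$, then $H(s)=R(m(s))-sm(s)/2\le\Lambda_T(s)$. So the two descriptions of $T^\star$ agree.

Let $T_0\ge T^\star$ with $T_0d\to\infty$. The signal is isolated for all sample sizes comparable to $T_0$. The surprisal is
$$J(G_s)=\ln\sum_{\theta'}\exp\Big((\theta'-\theta)\cdot B_s-\frac s2\|\theta'-\theta\|^2\Big).\tag{14}$$
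By symmetry, its law given $\theta$ does not depend on $\theta$. The Gaussian Poincaré inequality and (6) give
$$\operatorname{Var}J(G_s)\le s\,m(s)\le4[H(s/2)-H(s)]\le C\Lambda_{T_0}(s).\tag{15}$$

Restrict (14) to the ball of radius $r$ about $\theta$, and apply Jensen's inequality with $s=T_0/r$. This shows that the ball has at most $\exp(H(s)+sr^2/2)\le e^{CT_0r}$ points. Now use $\ln(1+\sum x_i)\le2\sum\sqrt{x_i}$ and sum over dyadic shells. For $s\ge s^*:=C_3T_0/d$, with $C_3$ large,
$$H(s)\le2\sum_{\theta'\ne\theta}e^{-s\|\theta'-\theta\|^2/8}\le Ce^{-sd^2/16}.\tag{16}$$
In particular $H(s^*)\to0$, so $\theta$ can be recovered at time $s^*$. For $s\le s^*$, (6) gives $\Lambda_{T_0}(s)\ge cT_0d\to\infty$.

*Sufficiency.* At each update time $t<s^*$ for $T_0$, list the candidates of posterior mass at least $\exp(-(1+\epsilon)\Lambda_{T_0}(t))$. By (15), this list fails with probability at most $C_\epsilon/\Lambda_{T_0}(t)$. These bounds sum to at most $C_\epsilon/(T_0d)\to0$. From $s^*$ on, use a single point. By (L2), (L4) and Theorem 3.1, $P_e((1+\epsilon)^3T_0)\to0$.

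*Necessity.* Suppose $T^\star d\to\infty$. Take $T_0=T^\star$ and $T=(1-\epsilon)T^\star$ with $\epsilon<\frac12$. By minimality of $T^\star$, some $s$ satisfies
$$H(s)>\Lambda_{(1-\epsilon/2)T^\star}(s)\ge(1+\epsilon/2)\Lambda_T(s).$$
Eventually this $s$ is at most $s^*$, because beyond $s^*$ (16) gives $H(s)\le C/(sd^2)=o(T^2/s)$. Hence $\Lambda_T(s)\to\infty$. By (15), $J(G_s)\ge(1+\epsilon/4)\Lambda_T(s)$ with probability tending to one. Then (L1) gives $P_L(T)\to1$, and Theorem 3.1 gives $P_e(T/(1+\epsilon))\to1$. As $\epsilon$ is arbitrary, $T^\star$ is a sharp threshold.

Finally, suppose $T^\star d=O(1)$. If $Td\to\infty$, apply the sufficiency part with $T_0=T/8$. If $P_e(T)\to0$, Theorem 3.1(ii) gives isolation. Every point has a neighbor of equal mass at distance $d$, so $Td\to\infty$. ∎

### E. Proofs for Section 4

**Proof of Theorem 4.1.** Coordinate permutations make the model symmetric, and
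$$\theta_S-\theta_{S'}=\sqrt{m_0/K}\,(\mathbf 1_S-\mathbf 1_{S'}).$$
So $G_s$ is equivalent to $\sqrt x\,\mathbf 1_S+Z$ with $x=sm_0/K$.

The prior variance of $\theta$ is at most $m_0$, which gives $R(m)=\ln\binom NK$ for $m\ge m_0$. Hence
$$T^\star=\sup_{0<y\le1}\frac{R(m_0y)}{\Psi(m_0y)}\ge\frac{\ln\binom NK}{\Psi(m_0)}.$$
Since $d^2=2m_0/K$, we have $T^\star d\to\infty$ in both cases. It remains to evaluate $T^\star$.

Put $\alpha=K/N$ and $L=\ln(1/\alpha)$. Subadditivity of conditional entropy, and of mutual information over a memoryless channel, gives
$$NH_\alpha(x)-\ln(N+1)\le H(s)\le NH_\alpha(x).\tag{17}$$
Let $0<t\le\frac12$. Bound the surprisal of $b$ using $\ln(1+z)\le z^t/t$ when $b=1$, and the same inequality with exponent $1-t$ when $b=0$. This gives
$$NH_\alpha(x)\le\frac{2K}t\exp\Big(t\Big[L-\frac{(1-t)x}2\Big]\Big).\tag{18}$$
Choosing $x=2(L+t^{-1}\ln(1/y))/(1-t)$, we get
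$$R(m_0y)\le NR_\alpha(y)\le\frac{KLy}{1-t}+\frac{2K}t\,y\ln\frac ey.\tag{19}$$
By concavity and the square-root bounds on $\Psi$, we also have $\Psi(m_0y)/\Psi(m_0)\ge\max\{y,c\sqrt y\}$.

In case (i), take $t=L^{-1/2}$. Then $T^\star\le(1+o(1))KL/\Psi(m_0)$, and $KL\sim\ln\binom NK$.

In case (ii), (17) gives $R(m_0y)=NR_\alpha(y)-O(\ln N)$ uniformly in $y$. Moreover $R_\alpha(1)=h(\alpha)$, while $R_\alpha(y)=O(y\ln(e/y))$ by (19). So both suprema may be restricted to $y$ bounded away from zero, where the error $O(\ln N)$ is negligible. ∎

**Proof of Theorem 4.2.** Let $T_1,T_2$ be the two terms of the maximum, $T=\max(T_1,T_2)$ and $L=\ln(M/K)$. The model is symmetric. Up to an isometry,
$$\theta=K^{-1/2}\big(\sqrt\rho\,\mathbf 1_{\mathcal C},\ \sqrt{1-\rho}\,\mathbf 1_S\big),$$
where $\mathcal C$ is the set of active clusters.

Let $H_1(s)$ be the conditional entropy of $\mathcal C$ given the first block of $G_s$. Let
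$$H_2(s)=H(\theta|G_s,\mathcal C)=KH^{(B)}((1-\rho)s/K).$$
Then $H_2\le H\le H_1+H_2$.

The condition at $s=0$ gives $T^\star\ge T_1$. Next take $s=xK/(1-\rho)$, where $x$ maximizes $xH^{(B)}(x)$. Then $s/T_2\to\infty$, and the asymptotic form of $\Lambda$ gives $T^\star\ge(1-o(1))T_2$. Since $d^2=2(1-\rho)/K$, it follows that $T^\star d\to\infty$.

For the upper bound we consider two ranges of $s$.

- If $s\le T\sqrt L$, then $H_2\le K\ln B=o(\Lambda_T(s))$ by (6). The preceding proof for independent columns, with $\rho\to1$ and (6), gives $H_1\le\Lambda_{(1+o(1))T}$.
- If $s>T\sqrt L$, then (18) with $t=\frac12$ gives $H_1\le4Ke^{-s/(16K)}=o(\Lambda_T(s))$. Also $H_2\le c_p^2T_2^2/(2s)\le(1+o(1))\Lambda_T(s)$.

These estimates are uniform in $s$, so $T^\star\sim T$. Theorem 3.2 completes the proof. ∎

**Proof of Theorem 4.3.** Constants may now depend on the eigenvalue bounds. Put $L=\ln(N/K)$. The map $u\mapsto\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$ is bi-Lipschitz on the sphere, so
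$$\|\theta_S-\theta_{S'}\|^2\ge c|S\setminus S'|/K.$$
The signal is therefore isolated when $T$ is of order $KL$. The converse follows from Theorem 3.1 and the list at $s=0$.

For sufficiency, let $T=(1+\epsilon)KL/\Psi(1)$. We show that $P_L(T)\to0$. Write $x=s/K$, and fix a large constant $A$.

*The range $x\le AL$.* Put $z=\Sigma\mathbf 1_S$, so that $\|z\|^2\le CK$. Let $p_i$ be the probability that $i$ given indices lie in $S$. Then
$$E\sum_{j\in S}(z_j-1)^2=(p_2-p_3)\|\Sigma-I\|_F^2+p_3\|(\Sigma-I)\mathbf 1\|^2\le CK^2/N=o(K).$$
In particular $\mathbf 1_S\cdot z/K\to1$ in probability. Coordinate $j$ of $\Sigma^{1/2}G_s/\sqrt s$ is thus $(1+o(1))\sqrt x\,z_j$ plus a standard normal variable.

Fix $x/L>0$ and a small $\gamma>0$. Let $\mathcal U$ be the set of coordinates exceeding $(1-\gamma)\sqrt x$. At most $CK/\gamma^2$ indices have $z_j>\gamma$. By Gaussian tails and Markov's inequality, with probability tending to one,
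$$|S\setminus\mathcal U|\le\gamma K,\qquad |\mathcal U|\le K\exp\big([L-(1-3\gamma)^2x/2]_++o(L)\big).$$
If the second bound holds, list all $K$-sets with at most $\gamma K$ elements outside $\mathcal U$. The logarithm of their number is at most
$$[KL-s/2]_++C_A\gamma KL+o(KL).$$
At $s=0$ we list all $K$-sets.

On this range, (6) gives $\Lambda_T(s)\ge[KL-s/2]_++c_{A,\epsilon}KL$, and $\Lambda_T$ is $\frac12$-Lipschitz. So for small $\gamma$, updating at a bounded number of equally spaced times respects the budget.

*The range $x\ge AL$.* The expected number of wrong supports at least as likely as $S$ is at most
$$\sum_{i\ge1}\binom Ki\binom Nie^{-cxi/8}\le e^b-1,\qquad b=2\sqrt{KN}\,e^{-cx/16}\le2Ke^{-cx/32}.$$
At the times $s=2^jAKL$, list the $\lfloor e^{\Lambda}\rfloor$ most likely supports, where $\Lambda=\Lambda_T(2s)\ge cKL^2/x$. Keep this list until time $2s$. Eventually $b\le\Lambda$, so the list fails with probability at most
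$$\frac{e^b-1}{e^\Lambda-1}\le\frac b\Lambda\le Cxe^{-cx/32}.$$
These bounds sum over $j\ge0$ to $o(1)$, because $L\to\infty$. Hence $P_L(T)\to0$, and Theorem 3.1 completes the proof. ∎
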